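# An $r^{3/2}$ Sample-Size Threshold for the Subsampled Bi-Fidelity Error Estimate on Affine One-Parameter Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bi-fidelity error bound of Hampton, Fairbanks, Narayan and Doostan is evaluated in practice from $n$ random high-fidelity samples, and experiments suggest that $n$ need only slightly exceed the approximation rank $r$. We determine the required sample size for uniformly coercive symmetric linear models that depend affinely on one parameter and are measured in the energy norm. Suppose the parameter is uniformly distributed and the ensemble has at least $r^{3/2}$ members. For every pair of such models with low-fidelity rank $r$, and all $n\ge Cr$, subsampling shrinks the Gramian discrepancy behind the bound by a factor $\exp(-\Theta(r^3/n^2))$, up to constants and with high probability. We find the exact constant in the exponent when $r\ll n\ll r^{3/2}/\log r$. For ensembles of polynomial size and rank-revealing skeletons, the estimate computed from $O(r)$ random samples is therefore exponentially smaller than the true error. In the same setting, $r^{3/2}$ random samples, or $O(r)$ suitably placed ones, make it valid up to a constant at every truncation rank. If the parameter is the mean of $d$ independent uniform inputs, the threshold becomes $r^{d+1/2}$.

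## 1. Introduction

Uncertainty quantification often calls for the solution of a model at many parameter values. When the accurate, *high-fidelity* model is expensive, a cheap *low-fidelity* model can be used to select a few parameter values and to learn an interpolation rule. The rule is then applied to high-fidelity solutions at the selected values [2, 3]. Before trusting the result, a user needs an error estimate that is itself cheap.

Hampton, Fairbanks, Narayan and Doostan [1] bound the error of a rank-$r$ bi-fidelity approximation through a discrepancy $\epsilon(\tau)$ between the Gramians of the two models. This quantity involves all $N$ high-fidelity solutions, so they estimate it from $n$ randomly selected ones. They report that the resulting estimate is conservative once $n$ slightly exceeds $r$. The procedure has since been applied to particle-laden turbulence [4] and extended to reduced polynomial chaos expansions [5]. We know of no previous result that determines the sample size this estimator needs.

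Any sampling method can be defeated by hiding a spike in an unsampled solution. The relevant question is whether $n\approx r$ suffices for smooth, well-conditioned problems. The closest theory concerns polynomials on an interval. Least squares of degree $r$ is stable with about $r^2\log r$ uniform random points [6]. It needs $r^{2\gamma+2}$ nodes when they are equidistributed for the weight $(1-\mu^2)^\gamma$ [7, 8]. Discrete extremal polynomials and rational functions with $n/r$ fixed are described by constrained equilibrium measures [9, 10].

On $n$ equispaced midpoints, Chebyshev's formula [11, §2.8] shows that the least squared norm of a monic polynomial of degree $r$ is its continuous counterpart times $\prod_{j\le r}(1-j^2/n^2)$. That explicit case already displays the exponent $3/2$. Here the nodes are random, the functions are rational and vector-valued, and the estimate involves a minimization over $\tau$.

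### 1.1. Contribution of This Work

We study symmetric affine models with one parameter, whose density is comparable to $(1-\mu^2)^\gamma$ with $\gamma\ge0$. We show that the critical sample size is
$$n_*=r^{\gamma+3/2}.$$
This is the geometric mean of the heuristic value $r$ and the stability threshold $r^{2\gamma+2}$.

When the low-fidelity data have rank $r$, Theorem 1 bounds the subsampled discrepancy from both sides, for every pair of models in the class and without logarithmic losses. Theorem 2 gives its exact exponential rate for a uniform parameter. Theorem 3 treats the full error estimate for rank-revealing skeletons and $n_*\le N\le e^{\sqrt r}$. The estimate is valid up to a constant when $n\ge n_*$. It fails a logarithmic factor below $n_*$ if the low-fidelity rank is $r$ or the two spectra are separated. A different choice of $O(r)$ samples repairs it.

Section 2 gives the setting and the results, Section 3 presents two examples, and Section 4 concludes. The proofs are in Appendix A.

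## 2. Method Detail

### 2.1. Bi-Fidelity Approximation and the Subsampled Estimate

The columns of $L\in\mathbb R^{m\times N}$ and $H\in\mathbb R^{M\times N}$ are the low- and high-fidelity outputs at $\mu_1,\dots,\mu_N$. Let $\sigma_k$ denote the singular values of $L$, with $\sigma_k=0$ beyond its rank. Norms are Euclidean or spectral unless marked otherwise.

Given a skeleton $L(r)$ of $r$ columns and the corresponding columns $H(r)$, put
$$C_L=L(r)^+L,\qquad \hat L=L(r)C_L,\qquad \hat H=H(r)C_L .$$
We call the skeleton *rank-revealing* if
$$\|C_L\|\le N,\qquad \|L-\hat L\|\le N\sigma_{r+1},\qquad \sigma_r(L(r))\ge\sigma_r/N. \tag{1}$$
Every matrix of rank at least $r$ with at most $N$ columns has such a skeleton [12].

For a *check set* $S$ of $n$ columns, define
$$\hat\epsilon(\tau)=\frac Nn\max\big\{\|Hy\|^2-\tau\|Ly\|^2:\ \operatorname{supp}y\subset S,\ \|y\|\le1\big\}.$$
This is the estimator of [1], with negative values replaced by zero. Taking all $N$ columns gives the true discrepancy $\epsilon(\tau)$. By compactness, the limit $\hat\epsilon(\infty)$ is the same maximum restricted to $Ly=0$.

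Algorithm 1 of [1], optimized over all $\tau$, returns
$$\hat\rho=\inf_{\tau\ge0,\ 1\le k\le\operatorname{rank}L}\Big[(1+\|C_L\|)\sqrt{\tau\sigma_{k+1}^2+\hat\epsilon(\tau)}+\|L-\hat L\|\sqrt{\tau+\hat\epsilon(\tau)\sigma_k^{-2}}\Big]. \tag{2}$$
With $\epsilon$ in place of $\hat\epsilon$, this is a rigorous upper bound for $\|H-\hat H\|$ [1, Theorem 1]. If $\operatorname{rank}L=r$ and (1) holds, then $\hat\rho=(1+\|C_L\|)\sqrt{\hat\epsilon(\infty)}$.

### 2.2. Affine Model Pairs

Fix $0<\kappa<1$. An *affine pair* consists of outputs
$$v_L(\mu)=\Big(\frac{a_j}{1-t_j\mu}\Big)_{j\le m},\qquad v_H(\mu)=\Big(\frac{b_i}{1-s_i\mu}\Big)_{i\le M},\qquad \mu\in[-1,1]. \tag{3}$$
The amplitudes $a_j,b_i$ are nonzero. The *modes* $t_j,s_i$ lie in $[-\kappa,\kappa]$ and are distinct within each model.

This covers every system $(A_0+\mu A_1)v=f$ with $A_0$ positive definite, $A_1$ symmetric and $-\kappa A_0\preceq A_1\preceq\kappa A_0$, measured in the $A_0$-norm. To see this, diagonalize $-A_0^{-1/2}A_1A_0^{-1/2}$, merge equal eigenvalues and discard zero amplitudes. These operations preserve the Gramians, which determine all errors and estimates above. If $A_0$ and $A_1$ commute, the Euclidean norm is covered too.

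The $\mu_k$ are independent with a density $\psi(\mu)\asymp(1-\mu^2)^\gamma$, where $\gamma\ge0$. Unless stated otherwise, $S$ is chosen uniformly at random, independently of the $\mu_k$, and $r<n\le N$.

Constants $c,C>0$ depend only on $\kappa$, $\psi$, and the gap $\Delta$ where it appears. They may change from line to line. *With high probability* means with probability at least $1-Ce^{-c\sqrt r}$.

Define
$$u(t)=\sqrt{\frac{1+t}{1-t}},\qquad d(t,t')=\frac{|u(t)-u(t')|}{u(t)+u(t')},\qquad B(t)=\prod_{j\le m}d(t,t_j),$$
and
$$\mathcal E^2=N\sum_i b_i^2B(s_i)^2,\qquad X=r\Big(\frac rn\Big)^{2/(2\gamma+1)}=\Big(\frac{n_*}n\Big)^{2/(2\gamma+1)} .$$
For a uniform parameter, $X=r^3/n^2$. Note that $\mathcal E>0$ unless every high-fidelity mode is also a low-fidelity mode.

### 2.3. Sample-Size Analysis and Its Practical Consequences

**Theorem 1.** *Let $m=r$. With high probability, every affine pair satisfies*
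$$c\,e^{-CX}\mathcal E^2\ \le\ \hat\epsilon(\infty)\ \le\ C\,e^{-cX}\mathcal E^2,$$
*where the lower bound requires $n\ge Cr$. If $N\ge n_*$, then also $c\,\mathcal E^2\le\epsilon(\infty)\le C\,\mathcal E^2$.*

Thus, when $\mathcal E>0$ and $N\ge n_*$, the ratio $\hat\epsilon(\infty)/\epsilon(\infty)$ stays away from zero exactly when $n/n_*$ does. The cause is a shortage of samples near $\mu=\pm1$. There the low-fidelity functions can fit the few check points exactly, which in effect shortens the parameter interval.

For a uniform parameter the effect can be computed precisely.

**Theorem 2.** *Let $\psi=1/2$ and $m=r$. Put*
$$R_\pm=\sum_j u(t_j)^{\pm1},\qquad Y(s)=\frac{u(s)R_+^3+R_-^3/u(s)}{12n^2}.$$
*Consider any sequence of affine pairs with $r\to\infty$, $n/r\to\infty$ and $n\log r/r^{3/2}\to0$. For each $\eta>0$, with probability tending to one,*
$$N\sum_i b_i^2B(s_i)^2e^{-(2+\eta)Y(s_i)}\ \le\ \hat\epsilon(\infty)\ \le\ N\sum_i b_i^2B(s_i)^2e^{-(2-\eta)Y(s_i)} .$$

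The next result concerns the estimate (2) itself and allows truncation, $r<m$.

**Theorem 3.** *Let $r\le m\le N$ and $n_*\le N\le e^{\sqrt r}$. With high probability, the following hold for every affine pair and every rank-revealing skeleton of size $r$.*

*(a) If $m=r$, or if $\min_i s_i\ge\max_j t_j+\Delta$ for a fixed $\Delta>0$, then*
$$\hat\rho\le N^Ce^{-cX}\|H-\hat H\|.$$

*(b) If $n\ge n_*$, then $\|H-\hat H\|\le C\hat\rho$.*

*(c) Divide $[0,\pi]$ into $C_1r$ equal cells, where $C_1$ is a suitable integer constant. Form $S$ by taking one column from each cell that contains some $\arccos\mu_k$. Then $n\le C_1r$ and $\|H-\hat H\|\le C\hat\rho$.*

Under the hypotheses of (a), the estimate is less than half of any nonzero true error once $n\le c\,n_*/(\log N)^{\gamma+1/2}$. If $n=O(r)$, it is too small by a factor $e^{cr}$.

**Remark.** These results are asymptotic in $r$ and assume exact arithmetic. They do not conflict with the experiments in [1] at small rank, or with the bound in [1] that uses the exact $\epsilon(\tau)$. Part (a) concerns random check sets, as used in those experiments. It makes no claim about check sets augmented with the skeleton.

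## 3. Examples

### 3.1. Test Case 1: Reaction and Diffusion on Two Grids

Consider $-v''(x)+\mu v(x)=x$ on $(0,1)$ with zero boundary values and $\mu$ uniform on $[-1,1]$. Use centered differences with $r$ interior points for the low-fidelity model and $M>r$ for the high-fidelity model.

On a grid of width $h\le1/2$, the modes are $-1/\lambda_j$ with
$$\lambda_j=4h^{-2}\sin^2(j\pi h/2)\ge\max(8,4j^2).$$
The sine coefficients of the load are nonzero multiples of $\cot(j\pi h/2)$. We therefore have an affine pair with $\kappa=1/8$, $m=r$ and $\mathcal E>0$.

Since $\sum_j|t_j|=O(1)$, we have $R_\pm=r+O(1)$. Also $u(s)+1/u(s)=2/\sqrt{1-s^2}\in[2,2.016]$. For $N\ge r^{3/2}$ and $n$ as in Theorem 2, with probability tending to one,
$$(1-o(1))\frac{r^3}{3n^2}\le\log\frac{\epsilon(\infty)}{\hat\epsilon(\infty)}\le(1.008+o(1))\frac{r^3}{3n^2}.$$
For instance, take $N=r^2$, $n=\lceil r^{5/4}\rceil$ and a rank-revealing skeleton. The ratio of estimate to true error is then at most $\exp(-(1/6-o(1))\sqrt r)$, although $n/r\to\infty$.

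### 3.2. Test Case 2: Conduction with Several Uniform Inputs

Consider $-\nabla\cdot(k_0(1-\mu\chi)\nabla v)=f$ with zero boundary values, in any spatial dimension. Here $k_0$ is bounded between positive constants and $|\chi|\le\kappa$. Any two Galerkin discretizations form an affine pair in the $k_0$-energy norm.

If $\mu$ is the mean of $d$ independent uniform inputs on $[-1,1]$, its density is comparable to $(1-\mu^2)^{d-1}$. The threshold is then $r^{d+1/2}$. No fixed power of $r$ suffices for all $d$, even though every problem in this family is analytic and uniformly elliptic.

The modes are Rayleigh quotients and lie between $\inf\chi$ and $\sup\chi$. Suppose the cheap model understates the fluctuation, say with $\chi\in[0.3,0.4]$ in place of $\chi\in[0.5,0.6]$. Then Theorem 3(a) applies with truncation as well.

## 4. Conclusions

For symmetric affine problems with one uniform parameter, the subsampled Gramian estimate has its threshold at $r^{3/2}$ random samples. A general guarantee for $n=O(r)$ is therefore impossible, even for analytic and well-conditioned models. Within this class, and under the assumptions of Theorem 3, spreading the check samples evenly in $\arccos\mu$ restores validity up to a constant at cost $O(r)$. The threshold for models that depend on several parameters in an essential way remains open.

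## Appendix A. Theoretical Exposition

We may assume that $r$ is large and that the $\mu_k$ are distinct and nonzero. Then $\operatorname{rank}L=m$ when $m\le N$, because a nontrivial combination of the low-fidelity functions in (3) has at most $m-1$ zeros.

Write $\beta=2\gamma+1$ and $B_I(t)=\prod_{j\in I}d(t,t_j)$. For $x\in\mathbb R^N$, put
$$\Phi_x(t)=\sum_k\frac{x_k}{1-t\mu_k},\qquad\text{so that}\qquad Lx=(a_j\Phi_x(t_j))_j,\quad Hx=(b_i\Phi_x(s_i))_i .$$
The events in Lemmas 2–4 depend only on the $\mu_k$ and $S$. Their conclusions thus hold for all affine pairs at once.

### A.1. Upper Bounds from a Shorter Interval

Let $J=[p,q]=[-1+w_-,1-w_+]$, where $w_\pm\ge0$ and $w=\max w_\pm$ is below a small constant. The function
$$u_J(t)=\sqrt{\frac{1-pt}{1-qt}}$$
maps $\{t:1/t\notin J\}$ conformally onto the right half-plane. Define $d_J$ and $B_{I,J}$ like $d$ and $B_I$, with $u_J$ in place of $u$. At real points, $-\log d_J$ is the Green function of this domain.

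In the variable $\lambda=1/t$, harmonic measure at $t'\in[-\kappa,\kappa]$ is (see [13, Ch. II])
$$d\omega_J^{t'}(\lambda)=\frac{\sqrt{(1-pt')(1-qt')}}{\pi(1-t'\lambda)\sqrt{(q-\lambda)(\lambda-p)}}\,d\lambda,\qquad\lambda\in J. \tag{4}$$

Direct differentiation gives
$$\partial_q\log d_J(t,t')=\frac{u_J(t)u_J(t')}{q-p},\qquad \partial_p\log d_J(t,t')=-\frac1{(q-p)u_J(t)u_J(t')}.$$
Hence, uniformly over distinct $t,t'\in[-\kappa,\kappa]$,
$$\log\frac{d_J(t,t')}{d(t,t')}=-\frac12\Big(w_+u(t)u(t')+\frac{w_-}{u(t)u(t')}\Big)+O(w^2). \tag{5}$$
From $u_J(1/\mu)^2=(\mu-p)/(\mu-q)$ we also obtain
$$-\log d_J(t,1/\mu)=(1+O(w))\begin{cases}u(t)\sqrt{2(\mu-q)},&q<\mu\le1,\\ \sqrt{2(p-\mu)}/u(t),&-1\le\mu<p.\end{cases} \tag{6}$$
Let $D_J(t)$ be the product of $d_J(t,1/\mu_k)$ over those $k\in S$ with $\mu_k\notin J$.

**Lemma 1.** *If $y$ is supported on $S$ and $s\in[-\kappa,\kappa]\setminus\{t_j:j\in I\}$, then*
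$$|\Phi_y(s)|\le C\,\frac{B_{I,J}(s)}{D_J(s)}\Big(\|y\|_1+\sum_{j\in I}\frac{|\Phi_y(t_j)|}{|s-t_j|\,B_{I\setminus j,J}(t_j)}\Big).$$

*Proof.* Regard $\Phi_y$ as a rational function of $\zeta=u_J(t)$. Put $\zeta_j=u_J(t_j)\asymp1$ and
$$\Psi(\zeta)=\Phi_y\cdot\prod_{k\in S,\ \mu_k\notin J}\frac{\zeta-u_J(1/\mu_k)}{\zeta+u_J(1/\mu_k)}\ \prod_{j\in I}\frac{\zeta+\zeta_j}{\zeta-\zeta_j}.$$
In the open right half-plane, $\Psi$ has at most simple poles at the $\zeta_j$. Their residues satisfy $|c_j|\le2\zeta_j|\Phi_y(t_j)|/B_{I\setminus j,J}(t_j)$.

The rational function $\Psi_0=\Psi-\sum_j c_j/(\zeta-\zeta_j)$ has no poles in that half-plane. So $\log|\Psi_0|$ is at most the Poisson integral of its boundary values. On the boundary we have $\lambda=1/t\in J$ and
$$|\Psi_0|\le|T(\lambda)|+C\sum_j|c_j|,\qquad T(\lambda)=\sum_k\frac{y_k}{\lambda-\mu_k}.$$

Boole's identity states that $\{|T|>h\}$ has length $2\|y\|_1/h$ when $y\ge0$. Splitting a general $y$ by sign shows that $\{|T|>h\|y\|_1\}$ has length at most $4/h$. By (4), its $\omega_J^s$-measure is at most $C/\sqrt h$. Therefore
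$$\int\log\big(1+|T|/\|y\|_1\big)\,d\omega_J^s\le C,$$
and $|\Psi_0(u_J(s))|\le C(\|y\|_1+\sum_j|c_j|)$. Restoring the principal parts and using $|u_J(s)-\zeta_j|\ge c|s-t_j|$ proves the claim. ∎

**Lemma 2.** *With high probability, for all $y$ supported on $S$, all $I$ with $|I|=r$, and all $s\in[-\kappa,\kappa]$,*
$$|\Phi_y(s)|\le Ce^{-cX}B_I(s)\Big(\|y\|_1+\sum_{j\in I}\frac{|\Phi_y(t_j)|}{B_{I\setminus j}(t_j)}\Big),$$
*provided that the sum vanishes or $s\ge\max_jt_j+\Delta$. Without the factor $e^{-cX}$, this holds for all $y\in\mathbb R^N$.*

*Proof.* The case $s=t_j$ with $j\in I$ is trivial. Lemma 1 with $J=[-1,1]$ gives the last assertion and the case $X<1$.

For $X\ge1$, take $J=[-1,1-w]$ with $w=(\delta r/n)^{2/\beta}$, where $\delta$ is a small constant. Then $rw=\delta^{2/\beta}X$. The expected number of check points outside $J$ is at most $Cnw^{\gamma+1}=C\delta r\sqrt w$. Since $r\sqrt w\ge\delta^{1/\beta}\sqrt r$, Chernoff's inequality bounds their number by $6C\delta r\sqrt w$ with high probability. By (6), $D_J(s)\ge e^{-C\delta rw}$.

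For small $\delta$, (5) gives $B_{I,J}(s)\le e^{-crw}B_I(s)$. If $s\ge t_j+\Delta$, then $u(s)-u(t_j)\ge c$, and (5) also gives
$$\frac{B_{I,J}(s)}{B_{I\setminus j,J}(t_j)}\le e^{-crw}\frac{B_I(s)}{B_{I\setminus j}(t_j)}.$$
The constants in these three exponents do not depend on $\delta$. Choose $\delta$ so that $C\delta\le c/2$, and apply Lemma 1. ∎

### A.2. Lower Bounds from a Polynomial Multiplier

Substitute $t=2z/(1+z^2)$, which maps an interval $[-\alpha,\alpha]\subset(-1,1)$ onto $[-\kappa,\kappa]$. Then $u=(1+z)/(1-z)$ and $d(t,t')=|z-z'|/|1-zz'|$. A product of factors $d(\cdot,t')$ is thus the modulus of a Blaschke product.

Write $\mu_k=\cos\theta_k$ with $\theta_k\in[0,\pi]$, and put
$$F_x(z)=\frac{1-z^2}{1+z^2}\,\Phi_x(t)=\sum_kx_k\Big(1+2\sum_{l\ge1}z^l\cos l\theta_k\Big).$$
Let $\mathcal H$ be the Hardy space of the disc with real Taylor coefficients. Norms of functions are $L^2$ norms on the unit circle. Call a Blaschke product *admissible* if it has real coefficients and at most $3r$ zeros, all in $[-\alpha,\alpha]$.

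We use the following theorem of Halász (see [14]). For each $\ell\ge1$ there is a polynomial $\phi$ of degree at most $\ell$ with $|\phi|\le1$ on the disc, $\phi(1)=0$ and $|\phi(0)|\ge e^{-2/\ell}$. Multiplying rotated copies of $\phi$ to prescribe several zeros is a known device [14, 15]. We use it to remove the undersampled cells from a sampling inequality.

**Lemma 3.** *Let $n\ge Cr$. With high probability there is a polynomial $Q$, with $ce^{-CX}\le Q\le1$ on $[-\alpha,\alpha]$, that has the following property. For every admissible $W$ and every $G\in\mathcal H$, some $y$ supported on $S$ satisfies*
$$\|y\|\le C\|G\|/\sqrt n,\qquad |F_y-QG|\le Cr\|G\|\,|W|\quad\text{on }[-\alpha,\alpha].$$
*If $N\ge n_*$, the conclusion also holds, with $X$ replaced by $0$, for the check set of Theorem 3(c).*

*Proof. Step 1: a derivative bound.* Let $W_1$ be a Blaschke product with at most $6r$ zeros, all in $[-\alpha,\alpha]$. Then $|W_1|\ge1/2$ on the annulus $\varsigma\le|z|\le1$, where $\varsigma=1-c/r$.

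Suppose $W_1f$ and $W_1\bar f$ belong to $\mathcal H$. Then $f$ and $\bar f$ extend analytically to this annulus, with norm at most $2\|f\|$ on the inner circle. The Fourier coefficients therefore satisfy $\sum_l|f_l|^2\varsigma^{-2|l|}\le8\|f\|^2$, and so
$$\|df/d\theta\|\le Cr\|f\|. \tag{7}$$

*Step 2: deficient cells.* Divide $[0,\pi]$ into $P=C_1r$ equal cells. The $l$th cell from the nearer end has probability
$$\pi_l\asymp P^{-1}\max_{\rm cell}\sin^\beta\theta\asymp l^\beta/P^{\beta+1}.$$
Call it *deficient* if it contains fewer than $n\pi_l/2$ check angles. This has probability at most $e^{-n\pi_l/8}$. The number $K$ of deficient cells thus has mean at most $CP(P/n)^{1/\beta}\le C\sqrt{rX}$.

Multinomial counts are negatively associated, so Chernoff's inequality applies to $K$ [16]. With high probability, $K\le C\sqrt{rX}+\sqrt r$. This is a small multiple of $r$ when $n\ge Cr$.

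*Step 3: the multiplier.* Choose an angle $\vartheta$ in each deficient cell. Take $\ell=\lfloor r/\max(K,1)\rfloor$ and
$$Q(z)=\Big(\frac{1-z^2}2\Big)^{\lceil\beta/2\rceil}\prod_\vartheta\phi(e^{-i\vartheta}z)\,\overline{\phi(e^{-i\vartheta}\bar z)}.$$
This real polynomial has degree at most $3r$, vanishes at each $e^{i\vartheta}$, and satisfies $|Q(e^{i\theta})|^2\le|\sin\theta|^\beta$. The Schwarz–Pick lemma gives $|\phi(z)|\ge1-C/\ell$ for $|z|\le\alpha$. Hence on $[-\alpha,\alpha]$,
$$1\ge Q\ge ce^{-CK^2/r}\ge ce^{-CX}.$$

*Step 4: a sampling inequality.* Let $\mathcal K=\mathcal H\ominus zW\mathcal H$. For $g\in\mathcal K$, put $h(\theta)=\operatorname{Re}g(e^{i\theta})$. Since $W\bar g\in\mathcal H$, inequality (7) applies to $h$ and to $f=Qh$, with $W_1=z^{3r}W$. For any point $\theta'$ of a cell,
$$\int_{\rm cell}|f|^2\le\frac{2\pi}P|f(\theta')|^2+\frac{2\pi^2}{P^2}\int_{\rm cell}|df/d\theta|^2 .$$
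In a deficient cell take $\theta'=\vartheta$. In any other cell take the check angle at which $|h|$ is least.

Now sum over the cells, noting that $|f|$ is even. If $C_1$ is large compared with the constant in (7), the derivative terms are absorbed. This gives
$$\|Qh\|^2\le\frac Cn\sum_{k\in S}h(\theta_k)^2. \tag{8}$$

*Step 5: duality.* Pair Taylor series by $[F,g]=F_0g_0+\frac12\sum_{l\ge1}F_lg_l$. Then
$$[F_y,g]=\sum_ky_kh(\theta_k),\qquad [QG,g]=\frac1{2\pi}\int_{-\pi}^{\pi}GQh\,d\theta .$$
By (8), Cauchy–Schwarz and Riesz representation, there is $y$ supported on $S$ with $\|y\|\le C\|G\|/\sqrt n$ and $[F_y-QG,g]=0$ for all $g\in\mathcal K$.

The space $\mathcal K$ contains the constants, so the extra weight on the constant term does not change its annihilator. It is spanned by the kernels that evaluate a function and its derivatives at the zeros of $zW$, up to multiplicity. Hence $(F_y-QG)/W$ is analytic in the disc.

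On $|z|=\varsigma$ we have $|W|\ge1/2$, $|F_y|\le Cr\|y\|_1\le Cr\|G\|$ and $|QG|\le C\sqrt r\|G\|$. The maximum principle gives the stated bound.

*Step 6: the check set of Theorem 3(c).* Step 2 applied to all $N\ge n_*$ columns shows that, with high probability, at most $C\sqrt r$ cells are empty. Declare these deficient. Every other cell contains one check angle, and $n\le P$, so (8) still holds. The remaining steps are unchanged. ∎

**Lemma 4.** *Let $n\ge Cr$. With high probability, for every product $\tilde B$ of at most $2r$ factors $d(\cdot,t')$ with $t'\in[-\kappa,\kappa]$, some $y$ supported on $S$ satisfies $\|y\|\le1$ and*
$$ce^{-CX}\sqrt n\,\tilde B\le|\Phi_y|\le C\sqrt n\,\tilde B\quad\text{on }[-\kappa,\kappa].$$

*Proof.* In Lemma 3, let $G$ be the Blaschke product with modulus $\tilde B$, and take $W=z^rG$. Then $|F_y-QG|\le Cr\alpha^r\tilde B$. When $n/r$ is large, $X/r$ is small, so $Cr\alpha^r\le Q/2$ on $[-\alpha,\alpha]$. Rescale $y$ by $c\sqrt n$. ∎

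### A.3. Proof of Theorem 1

Suppose $Ly=0$, $\|y\|\le1$ and $y$ is supported on $S$. Then $\|y\|_1\le\sqrt n$, and Lemma 2 gives $|\Phi_y(s_i)|\le Ce^{-cX}\sqrt n\,B(s_i)$. This is the upper bound.

Lemma 4 with $\tilde B=B$ supplies a vector with $Ly=0$ that gives the lower bound. For the last assertion, take $n=N\ge n_*$, so that $X\le1$. ∎

### A.4. Proof of Theorem 2

Put $w_\pm=R_\pm^2/(2n^2)$. Then $w\asymp(r/n)^2\to0$, $nw\to\infty$, and $Y\asymp rw\gg\log^2r$. All estimates below are uniform in $s\in[-\kappa,\kappa]$.

*Upper bound.* Use Lemma 1 with these $w_\pm$ and $I=\{1,\dots,r\}$. By (5),
$$B_{I,J}(s)=B(s)e^{-(3+o(1))Y(s)}.$$
By Chebyshev's inequality, with probability tending to one,
$$\sum_{k\in S,\ \mu_k>q}\sqrt{2(\mu_k-q)}=(1+o(1))\frac{\sqrt2}3\,nw_+^{3/2}=(1+o(1))\frac{R_+^3}{6n^2},$$
and likewise at the left end. So (6) gives $D_J(s)=e^{-(2+o(1))Y(s)}$. Every $y$ supported on $S$ with $\|y\|\le1$ and $Ly=0$ therefore satisfies
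$$|\Phi_y(s)|\le\sqrt n\,B(s)e^{-(1+o(1))Y(s)}.$$

*Lower bound.* We average harmonic measures over nested intervals, an idea taken from [17]. Fix $\delta\in(0,1)$ and set $\tilde w_\pm=(1+\delta)^2w_\pm$. Define
$$J_\xi=[-1+\tilde w_-\xi^2,\ 1-\tilde w_+\xi^2],\qquad \nu=\int_0^1\sum_j\omega_{J_\xi}^{t_j}\,d\xi .$$
The measure $\nu$ has mass $r$. We claim that its density is at most $n/(2+\delta)$ for large $r$.

By symmetry, consider $\lambda=1-x\ge0$. The integral of $(x-\tilde w_+\xi^2)^{-1/2}$ over those $\xi\in[0,1]$ with $\tilde w_+\xi^2<x$ is at most $\frac\pi2\max(x,\tilde w_+)^{-1/2}$. For $x\le\sqrt w$, formula (4) therefore bounds the density by
$$(1+o(1))\frac{R_+}{\pi\sqrt2}\cdot\frac{\pi}{2\sqrt{\tilde w_+}}=\frac{(1+o(1))\,n}{2(1+\delta)}.$$
For $x>\sqrt w$, the density is at most $Crw^{-1/4}=o(n)$. This proves the claim.

Let $\ell=\lceil C\delta^{-2}\log n\rceil$. Partition $[-1,1]$ into intervals whose $\nu$-masses are integers between $\ell$ and $2\ell$. An interval of mass $\ell'$ contains on average at least $(1+\delta/2)\ell'$ check points. By Chernoff's inequality and a union bound, with probability tending to one, every interval contains at least $\ell'+1$ of them. With probability tending to one, the check points are also $n^{-3}$-separated.

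Select $\ell'$ points from each interval, and one further point. The resulting set $S'$ has $r+1$ elements. Its counting function differs from the distribution function of $\nu$ by at most $2\ell+1$. Define $y$ on $S'$ by partial fractions:
$$\Phi_y(t)=\frac{\prod_j(t-t_j)}{\prod_{k\in S'}(1-t\mu_k)},\qquad y_k=\frac{\prod_j(1-t_j\mu_k)}{\prod_{l\in S'\setminus k}(\mu_k-\mu_l)} .$$
Then $Ly=0$. Put
$$V(\lambda)=\sum_j\log|1-t_j\lambda|-\int\log|\lambda-\mu|\,d\nu(\mu).$$

For $\lambda\in[-1,1]$, the function $\mu\mapsto\log\max(|\lambda-\mu|,n^{-3})$ has supremum norm and total variation $O(\log n)$. The truncation changes its $\nu$-integral by $O(n^{-2})$. Integration by parts, applied to this function and to $\log(1-s\mu)$, gives
$$\log|y_k|=V(\mu_k)+O(\ell\log n),\qquad \log|\Phi_y(s)|=V(1/s)+O(\ell).$$
The case $s=0$ is understood as a limit.

The balayage formula [13, Ch. II] states that
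$$\log|1-t'\lambda|-\int\log|\lambda-\mu|\,d\omega_J^{t'}(\mu)=\log d_J(1/\lambda,t')+\mathrm{const}(J,t'),$$
where $d_J(1/\lambda,t')=1$ for $\lambda\in J$. Summing and averaging gives a constant $V_0$ with
$$V(\lambda)=V_0+\int_0^1\sum_j\log d_{J_\xi}(1/\lambda,t_j)\,d\xi .$$
In particular, $V(\mu_k)\le V_0$. By (5) and $\int_0^1\xi^2d\xi=1/3$,
$$V(1/s)=V_0+\log B(s)-\big((1+\delta)^2+o(1)\big)Y(s).$$
Since $\ell\log n=o(Y)$, we conclude that
$$|\Phi_y(s)|\ge\sqrt n\,\|y\|\,B(s)e^{-((1+\delta)^2+o(1))Y(s)}.$$
Choosing $\delta$ small in terms of $\eta$ completes the proof. ∎

### A.5. Proof of Theorem 3

We use Lemma 4 for the full ensemble, where $n=N\ge n_*$ and the factor $e^{-CX}$ is bounded below by a constant.

Apply (1) to $L^T$. This gives a set $I$ of $r$ rows such that $\sigma_r(L_I)\ge\sigma_r/N$, and $\|Lx\|\le N\sigma_{r+1}\|x\|$ whenever $L_Ix=0$.

By [18], $H$ has a set $I'$ of at most $r$ rows such that projection onto their span has squared Frobenius error at most $(r+1)\sum_{l>r}\sigma_l(H)^2$. Hence $\|Hx\|\le N\sigma_{r+1}(H)\|x\|$ whenever $H_{I'}x=0$.

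Put $B'=\prod_{i\in I'}d(\cdot,s_i)$. Testing these two inequalities with the vectors of Lemma 4 for $B_I$ and $B'$ gives
$$\sqrt N\,\|(a_jB_I(t_j))_j\|\le CN\sigma_{r+1},\qquad \sqrt N\,\|(b_iB'(s_i))_i\|\le CN\sigma_{r+1}(H). \tag{9}$$

*Part (a) when $m=r$.* Here $\hat\rho\le(1+N)\sqrt{\hat\epsilon(\infty)}$. Since $Lx=0$ implies $\hat Hx=0$, we have $\|H-\hat H\|\ge\sqrt{\epsilon(\infty)}$. Now apply Theorem 1.

*Part (a) when the modes are separated.* For $j\in I$, there is a unit vector $x$ annihilated by the rows in $I\setminus j$ with $|a_j\Phi_x(t_j)|\ge\sigma_r/N$. Lemma 1 with $J=[-1,1]$ gives $|\Phi_x(t_j)|\le C\sqrt N\,B_{I\setminus j}(t_j)$. Therefore
$$1/B_{I\setminus j}(t_j)\le CN^{3/2}|a_j|/\sigma_r .$$
Write $\mathcal E_I^2=N\sum_ib_i^2B_I(s_i)^2$. For $y$ supported on $S$, Lemma 2 now yields
$$\|Hy\|\le\Lambda\big(\|y\|+\|Ly\|/\sigma_r\big),\qquad\Lambda=CN^2e^{-cX}\mathcal E_I. \tag{10}$$
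The same inequality holds for all $y\in\mathbb R^N$ if $e^{-cX}$ is omitted.

Take $\tau=2\Lambda^2/\sigma_r^2$ and $k=r$ in (2). By (10), $\hat\epsilon(\tau)\le2N\Lambda^2$. With (1), this gives $\hat\rho\le N^Ce^{-cX}\mathcal E_I$.

It remains to prove $\|H-\hat H\|\ge N^{-C}\mathcal E_I$. Let $d_*=d(\max_jt_j+\Delta,-\kappa)\ge c$. The function $d(\cdot,-\kappa)$ has derivative at least $c$ on $[-\kappa,\kappa]$. Hence
$$d(s_i,-\kappa)\ge d_*,\qquad d(t_j,-\kappa)\le(1-c)d_* .$$
Choose $\ell=O(\log N)$ with $(1-c)^\ell\le N^{-5}$. Then $\ell\le r$, since $N\le e^{\sqrt r}$.

Apply Lemma 4 to the full ensemble with $\tilde B=B_I\,d(\cdot,-\kappa)^\ell$. With (9), this gives $x_0$ satisfying
$$\|x_0\|\le1,\qquad\|Hx_0\|\ge c\,d_*^\ell\mathcal E_I,\qquad\|Lx_0\|\le CN^{-4}d_*^\ell\sigma_{r+1}.$$
Let $x_1$ be the vector $C_Lx_0$ placed on the skeleton coordinates. Then $Hx_1=\hat Hx_0$, $\|Lx_1\|\le\|Lx_0\|$ and $\|x_1\|\le N\|Lx_0\|/\sigma_r$. The unrestricted form of (10) gives $\|\hat Hx_0\|\le CN^{-1}d_*^\ell\mathcal E_I$. Thus
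$$\|H-\hat H\|\ge c\,d_*^\ell\mathcal E_I\ge N^{-C}\mathcal E_I .$$

*Parts (b) and (c).* Take a leading right singular vector $x_0$ of $H-\hat H$. Define $x_1$ from it as above, and put $x=x_0-x_1$. Then
$$\|Hx\|=\|H-\hat H\|,\qquad\|Lx\|\le\|L-\hat L\|,\qquad\|x\|\le1+\|C_L\|.$$
We transfer $x$ to the check set. Let $W$ be the admissible Blaschke product with modulus $|z|^rB_IB'$ on $[-\alpha,\alpha]$, and use the notation from the proof of Lemma 3.

Since $N/P\ge c\sqrt r$, with high probability each cell contains at most $CN/P$ of the $N$ angles. By (7), $\sum_{\rm cells}\max h^2\le CP\|h\|^2$. It follows that
$$|[F_x,g]|\le C\sqrt N\,\|x\|\,\|g\|\qquad(g\in\mathcal K).$$
So some $G\in\mathcal K$ with $\|G\|\le C\sqrt N\|x\|$ satisfies $[F_x-G,g]=0$ on $\mathcal K$. The argument of Step 5 gives $|F_x-G|\le Cr\sqrt N\|x\|\,|W|$ on $[-\alpha,\alpha]$.

Apply Lemma 3 to this $G$. In both (b) and (c) we have $c\le Q\le1$. We obtain $y$ supported on $S$ with
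$$\|y\|\le C\sqrt{N/n}\,\|x\|,\qquad|\Phi_y-Q\Phi_x|\le Cr\alpha^r\sqrt N\,\|x\|\,B_IB'\quad\text{on }[-\kappa,\kappa].$$
Put $\eta=CrN^2\alpha^r$, which tends to zero because $N\le e^{\sqrt r}$. By (9),
$$\|Hy\|\ge c\|Hx\|-\eta\,\sigma_{r+1}(H),\qquad\|Ly\|\le\|Lx\|+\eta\,\sigma_{r+1}.$$

The matrices $\hat H$ and $\hat L$ have rank at most $r$, so $\sigma_{r+1}(H)\le\|H-\hat H\|$ and $\sigma_{r+1}\le\|L-\hat L\|$. For every $\tau\ge0$, the definition of $\hat\epsilon$ now gives
$$\begin{aligned}c\|H-\hat H\|\le\|Hy\|&\le\sqrt\tau\,\|Ly\|+\sqrt{(n/N)\,\hat\epsilon(\tau)}\,\|y\|\\&\le2\sqrt\tau\,\|L-\hat L\|+C(1+\|C_L\|)\sqrt{\hat\epsilon(\tau)} .\end{aligned}$$
For every $k$, the last expression is at most $C$ times the bracket in (2). ∎
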